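# Clipping the Witness: A Simpler Proof of Moment-Based Lower Bounds on the Total Variation Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The Total Variation (TV) distance measures how well two distributions can be told apart, but it is hard to compute. To rank the filters of a neural network, Murti and Bhattacharyya [6] bound it from below using two moments of a *witness function*. Their proof applies the Cauchy–Schwarz inequality to a factorization of the difference of the densities. We prove the same theorem, with the same constant and no extra assumptions, by clipping the witness to an interval of length one. The proof is a single displayed line, and its only estimate is $|x|-\frac12\le\frac12x^2$. The moment-based bounds of [6] follow in a few more lines. Moving the clipping interval gives the known sharp mean–variance bound, and shows that thresholding the witness already achieves it.

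## 1 Introduction

Pruning a network, or making it forget a class, requires knowing which of its components separate the classes. Murti and Bhattacharyya [6] measure this by the TV distance between class-conditional feature distributions. Their main result, on which their moment bounds and editing algorithms rest, is that every square-integrable $f$ satisfies

$$\mathrm{TV}(\mathbb P,\mathbb Q)\ \ge\ \frac{(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2}{2\,(\mathbb E_{\mathbb P}f^2+\mathbb E_{\mathbb Q}f^2)}.$$

Theirs is the shortest earlier proof we know. It splits $|p-q|$ into two square roots, applies the Cauchy–Schwarz inequality for integrals, and then enlarges the weight $|p-q|$ to $p+q$.

This leaves two questions. First, can the bound be read directly from the definition of the TV distance? Second, which test achieves the separation that the bound promises? Clipping answers both. Our contributions are as follows.

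**A one-line proof of the witness bound:** We prove [6, Theorem 1] from one scalar inequality and the linearity and monotonicity of expectation (Theorem 1). The factorization, the integral Cauchy–Schwarz inequality and the change of weight are no longer needed. The earlier proof is already short, so the saving here lies more in tools than in length.

**A short derivation of the moment bounds:** We obtain [6, Theorem 2 and Corollary 2] by evaluating a single witness (Theorem 2). This replaces the matrix expansion and the separate lemma of [6, Appendix B.2].

**The sharp bound from the same argument:** An off-center clipping interval gives the best possible bound in terms of means and variances, even when only threshold tests are allowed (Theorem 3).

### 1.1 Related Work

**Bounds from the Cauchy–Schwarz inequality** The computation in [6] appears earlier, for coordinate functions, in Nishiyama [7, Proposition 1]. A related estimate through the Hellinger distance [1, Lemma 7.14] gives the witness bound with 4 in place of 2. The Fisher discriminant form of the bound is the equal-prior case of the Mahalanobis-distance bound on the Bayes error due to Devijver and Kittler [2]; see [3, Chapter 3].

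**Sharp mean–variance bounds** For the TV distance, the bound in Theorem 3 was proved by Zhu, Jiao and Steinhardt [10, Lemma 2.2]. Nishiyama [7, Theorem 1] proved it by Lagrange multipliers and discretization. The threshold version can also be deduced by combining the mean cross lemma of [9] with a bound on how far deleting mass moves a mean. Frigyik and Gupta [4] bound the worst-case Bayes error from below using distributions with a shared atom, and from above using the Minimax Probability Machine (MPM) of [5].

**Truncation** Clipping a random variable and bounding the loss by a second moment is a classical device. In particular, bounding $\max\{x-b,0\}$ by a parabola is the idea behind Scarf's inventory bound [8]. We claim neither this device nor the inequalities as new. Our contribution is the observation that clipping proves the bounds of [6] directly and loses nothing in the constant. We have not found this proof in the literature.

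## 2 Background and Notation

This section fixes the quantities used in the statements.

**Notation** Let $\mathbb P,\mathbb Q$ be probability measures on a measurable space $\mathcal X$, with densities $p,q$ relative to a measure $\nu$. One may always take $\nu=\mathbb P+\mathbb Q$; in [6], $\mathcal X\subseteq\mathbb R^d$ and $\nu$ is Lebesgue measure.

Let $\mathcal F$ be the set of real functions that are square-integrable under both measures. For $f\in\mathcal F$, write $\bar f_p$, $\bar f_p^{(2)}$ and $\sigma_p$ for its mean, second moment and standard deviation under $\mathbb P$, and similarly under $\mathbb Q$. Set

$$\Delta=\bar f_p-\bar f_q,\qquad M=\bar f_p^{(2)}+\bar f_q^{(2)}.$$

If $M=0$ then $\Delta=0$, and we read $\Delta^2/M$ as $0$.

**Background** We use two distances.

**Definition 1.** The TV distance, and the Kolmogorov distance along $f$, are

$$\mathrm{TV}(\mathbb P,\mathbb Q)=\frac12\int|p-q|\,d\nu=\sup_B|\mathbb P(B)-\mathbb Q(B)|,\qquad K_f=\sup_I|\mathbb P(f\in I)-\mathbb Q(f\in I)|.$$

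Here $B$ ranges over measurable sets and $I$ over half-lines of $\mathbb R$.

Clearly $K_f\le\mathrm{TV}(\mathbb P,\mathbb Q)$. With equal priors, the Bayes error is $(1-\mathrm{TV})/2$, and the infimum of the errors of classifiers that threshold $f$ is $(1-K_f)/2$.

## 3 Clipping-Based Lower Bounds for the Total Variation Distance

In this section, we prove the witness bound, specialize it to moments, and then sharpen it.

### 3.1 Lower Bounds from a Clipped Witness

**Theorem 1** ([6, Theorem 1]). *For all probability measures $\mathbb P,\mathbb Q$ on $\mathcal X$,*

$$\mathrm{TV}(\mathbb P,\mathbb Q)\ \ge\ \sup_{f\in\mathcal F}\frac{(\bar f_p-\bar f_q)^2}{2\big(\bar f_p^{(2)}+\bar f_q^{(2)}\big)}.$$

*Proof.* Fix $f\in\mathcal F$ with $M>0$. Let $w=(\Delta/M)f$, and let $h$ be $w$ clipped to $[-\frac12,\frac12]$. Then $|w-h|=\max\{|w|-\frac12,0\}\le\frac12w^2$, because $(|w|-1)^2\ge0$. Using $|h|\le\frac12$ and then this estimate,

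$$\mathrm{TV}(\mathbb P,\mathbb Q)\ \ge\ \int h\,(p-q)\,d\nu\ \ge\ \mathbb E_{\mathbb P}\Big[w-\frac{w^2}2\Big]-\mathbb E_{\mathbb Q}\Big[w+\frac{w^2}2\Big]\ =\ \frac{\Delta^2}{M}-\frac{\Delta^2}{2M}\ =\ \frac{\Delta^2}{2M}.\qquad\square$$

In words, clipping at this scale costs at most half of the gap between the means, and the gap that remains is at most the TV distance.

*Remark 3.1.* The constant 2 is optimal. Let $0<\tau\le1$, and let $f$ take the value $1$ with probability $\tau$ under $\mathbb P$, the value $-1$ with probability $\tau$ under $\mathbb Q$, and $0$ otherwise. If the measures agree on $\{f=0\}$, then $\Delta=M=2\tau$ and $\mathrm{TV}=\tau=\Delta^2/(2M)$.

We do not treat the robust variant [6, Theorem 3], whose printed statement omits this constant. With exact moments, it would give $\mathrm{TV}\ge3/2$ for the uniform laws on $[0,1]$ and $[-1,0]$.

### 3.2 Lower Bounds from Finitely Many Moments

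Let $\mathbf P,\mathbf Q$ be the moments up to order $k$ of two probability measures on $\mathcal X\subseteq\mathbb R^d$. Let $D_{\mathrm{TV}}(\mathbf P,\mathbf Q;k)$ be the infimum of $\mathrm{TV}(\mathbb P,\mathbb Q)$ over all pairs with these moments.

Let $\varphi$ be a vector of polynomials such that $\mathbf P$ determines $g_p=\mathbb E_{\mathbb P}\varphi$ and $G_p=\mathbb E_{\mathbb P}\varphi\varphi^\top$, and $\mathbf Q$ determines the corresponding $g_q$ and $G_q$. Put

$$\tilde G_p=G_p-g_pg_p^\top,\qquad \tilde G_q=G_q-g_qg_q^\top,\qquad A=\tilde G_p+\tilde G_q,\qquad m=g_p-g_q.$$

We take $A$ to be invertible, as the statement in [6] requires, and define

$$S=m^\top A^{-1}m,\qquad \kappa=\max_{v\ne0}\frac{|v^\top m|}{\sqrt{v^\top\tilde G_pv}+\sqrt{v^\top\tilde G_qv}},\qquad H=\max_{v\ne0}\frac{|v^\top m|}{\sqrt{v^\top G_pv}+\sqrt{v^\top G_qv}}.$$

In [6], $S$ and $H$ are called $S^*_{\mathrm{TV}}$ and $S^*_{\mathrm H}$. For $\varphi(x)=x$, the numbers $S$ and $\kappa$ are the optimal Fisher and MPM values. The next statement therefore contains both Theorem 2 and Corollary 2 of [6].

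**Theorem 2.** *In this setting,*

$$D_{\mathrm{TV}}(\mathbf P,\mathbf Q;k)\ \ge\ \frac S{2+S}\ \ge\ \Big(\frac{\kappa}{\sqrt2+\kappa}\Big)^2\ \ge\ \Big(\frac{H}{\sqrt2+H}\Big)^2.\tag{1}$$

*Proof Sketch.* The Fisher discriminant, centered midway between its two means, has $\Delta=S$ and $M=S+S^2/2$. Theorem 1 gives the first inequality, and the others follow from $H\le\kappa\le\sqrt S$. Appendix A.1 has the complete proof. $\square$

### 3.3 Connections to Threshold Classifiers

The proof of Theorem 1 can be refined in two ways. The clipping interval need not be centered at zero. Also, up to an additive constant, a clipped witness is an average of threshold tests.

**Theorem 3.** *For every $f\in\mathcal F$ with $\Delta\ne0$,*

$$\mathrm{TV}(\mathbb P,\mathbb Q)\ \ge\ K_f\ \ge\ \frac{\Delta^2}{\Delta^2+(\sigma_p+\sigma_q)^2}.\tag{2}$$

*Proof Sketch.* Clip an affine image of $f$ to $[-a,b]$, where $a+b=1$ and $b:a=\sigma_p:\sigma_q$. Again at most half of the gap between the means is lost. Appendix A.2 has the complete proof. $\square$

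Since $2M\ge\Delta^2+2(\sigma_p^2+\sigma_q^2)\ge\Delta^2+(\sigma_p+\sigma_q)^2$, we also get $K_f\ge\Delta^2/(2M)$. Thus threshold tests on the witness certify Theorem 1 as well. A good threshold may depend on the distributions, and not only on their moments.

*Remark 3.2.* The three-point examples of [7] give equality in (2). Take $f(x)=x$, $\mathbb P=(1-\tau)\delta_0+\tau\delta_r$ and $\mathbb Q=(1-\tau)\delta_0+\tau\delta_{-s}$, with $r,s>0$ and $0<\tau\le1$. Then $\Delta=\tau(r+s)$ and $\sigma_p+\sigma_q=(r+s)\sqrt{\tau(1-\tau)}$, so every term of (2) equals $\tau$.

**Corollary 1.** *In the setting of Theorem 2, $D_{\mathrm{TV}}(\mathbf P,\mathbf Q;k)\ge\kappa^2/(1+\kappa^2)$.*

*Proof.* This is trivial if $\kappa=0$. Otherwise, apply Theorem 3 to $f=v^\top\varphi$, where $v$ attains the maximum defining $\kappa$. $\square$

## 4 Conclusions

The witness bound of [6] follows from the definition of the TV distance once the witness is rescaled and clipped. This proof keeps the optimal constant and exhibits the bounded test responsible for the bound. With a shifted interval, it also gives the sharp mean–variance bound for threshold classifiers. All our statements concern exact moments, so estimation error must be handled separately.

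# Appendix

## A Remaining Proofs

Theorem 1 was proved in full in Section 3.1. Here we prove Theorems 2 and 3.

### A.1 Proof of Theorem 2

**Theorem.** *In the setting of Section 3.2, the three inequalities in (1) hold.*

*Proof.* If $m=0$, then $S=\kappa=H=0$ and there is nothing to prove. Otherwise, fix any pair $\mathbb P,\mathbb Q$ with the given moments, and set

$$u=A^{-1}m,\qquad f=u^\top\Big(\varphi-\frac{g_p+g_q}2\Big).$$

The two means of $f$ are $\pm S/2$, and its two variances sum to $u^\top Au=S$. Hence $\Delta=S$ and $M=S+S^2/2$, and Theorem 1 gives $\mathrm{TV}(\mathbb P,\mathbb Q)\ge S/(2+S)$. Taking the infimum over pairs proves the first inequality.

The other two only compare the constants. For any $v$, the finite-dimensional Cauchy–Schwarz inequality for the inner product defined by $A$ gives

$$|v^\top m|=|v^\top Au|\le\sqrt S\,\sqrt{v^\top Av}\le\sqrt S\,\Big(\sqrt{v^\top\tilde G_pv}+\sqrt{v^\top\tilde G_qv}\Big),$$

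so $\kappa^2\le S$. Also $H\le\kappa$, because $G_p\succeq\tilde G_p$ and $G_q\succeq\tilde G_q$. For each $c>0$, the map $x\mapsto x/(c+x)$ increases on $[0,\infty)$. Therefore

$$\frac S{2+S}\ \ge\ \frac{\kappa^2}{2+\kappa^2}\ \ge\ \Big(\frac\kappa{\sqrt2+\kappa}\Big)^2\ \ge\ \Big(\frac H{\sqrt2+H}\Big)^2.\qquad\square$$

### A.2 Proof of Theorem 3

**Theorem.** *If $f\in\mathcal F$ and $\Delta\ne0$, then $\mathrm{TV}(\mathbb P,\mathbb Q)\ge K_f\ge\Delta^2/\big(\Delta^2+(\sigma_p+\sigma_q)^2\big)$.*

*Proof.* The first inequality is immediate from Definition 1. For the second, fix $a,b>0$ with $a+b=1$, and set

$$V=\frac{\sigma_p^2}b+\frac{\sigma_q^2}a,\qquad \tau=\frac{\Delta^2}{\Delta^2+V},\qquad w=2\tau\Big(b+\frac{f-\bar f_p}{\Delta}\Big).$$

Then $\mathbb E_{\mathbb P}w=2\tau b$ and $\mathbb E_{\mathbb Q}w=-2\tau a$. Writing each second moment as a squared mean plus a variance,

$$\frac{\mathbb E_{\mathbb P}w^2}{4b}+\frac{\mathbb E_{\mathbb Q}w^2}{4a}=\tau^2\Big(b+a+\frac V{\Delta^2}\Big)=\tau.$$

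Let $h$ be $w$ clipped to $[-a,b]$. Since $(w-2b)^2\ge0$ and $(w+2a)^2\ge0$,

$$w-h\le\max\{w-b,0\}\le\frac{w^2}{4b},\qquad h-w\le\max\{-w-a,0\}\le\frac{w^2}{4a}.$$

Integrating the first bound under $\mathbb P$ and the second under $\mathbb Q$ gives $\mathbb E_{\mathbb P}h-\mathbb E_{\mathbb Q}h\ge2\tau-\tau=\tau$.

Next, $h=-a+\int_{-a}^b\mathbf 1\{w>t\}\,dt$, and each event $\{w>t\}$ has the form $\{f\in I\}$ for a half-line $I$. By Fubini's theorem and $a+b=1$,

$$\tau\ \le\ \mathbb E_{\mathbb P}h-\mathbb E_{\mathbb Q}h\ =\ \int_{-a}^b\big[\mathbb P(w>t)-\mathbb Q(w>t)\big]\,dt\ \le\ K_f.$$

Finally, for $\varepsilon>0$ choose $b=(\sigma_p+\varepsilon)/(\sigma_p+\sigma_q+2\varepsilon)$ and $a=1-b$. Then $V\le(\sigma_p+\sigma_q+2\varepsilon)^2$. Letting $\varepsilon\to0$ proves the claim, including when a variance is zero. $\square$
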